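# Does the Learner Need to Know the Variance in Contextual Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variance-dependent regret in realizable contextual bandits when the reward variances are never revealed. Let $A$ be the number of actions, $d$ the eluder dimension of the function class $\mathcal F$, and $\Lambda$ the total variance. One algorithm, with no information about the variances, handles both adversaries of Jia, Qian, Rakhlin and Wei (2024):

- **Weak adversary** (variance fixed before the action). The regret is $\tilde O(\sqrt{\min\{A,d\}\Lambda\log|\mathcal F|}+d\log|\mathcal F|)$. For general variance sequences, this rate previously required each variance to be announced.
- **Strong adversary** (variance fixed after the action). The regret is $\tilde O(\sqrt{d\Lambda\log|\mathcal F|}+d\log|\mathcal F|)$. This improves the best known leading term by a factor of $\sqrt d$.

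We also strengthen the known lower bounds. Both leading terms are optimal, including their dependence on $\log|\mathcal F|$. In the weak adversary bound, the additive term $d\log|\mathcal F|$ cannot be reduced by more than logarithmic factors.

## 1 Introduction

A contextual bandit learner with $A$ actions and a realizable class $\mathcal F$ can guarantee regret $O(\sqrt{AT\log|\mathcal F|})$ over $T$ rounds (Foster and Rakhlin, 2020). Jia et al. (2024) asked whether $T$ can be replaced by the total reward variance $\Lambda$, and showed that doing so forces a dependence on the eluder dimension $d$.

Their bound $\tilde O(\sqrt{A\Lambda\log|\mathcal F|}+d\log|\mathcal F|)$ requires the variance to be announced before every round. Without announcements, they and Pacchiano (2025) obtained $\tilde O(d\sqrt{\Lambda\log|\mathcal F|}+d\log|\mathcal F|)$. Jia et al. posed the removal of the announcements as an open problem, and left a gap of $\sqrt d$ for the strong adversary. To our knowledge, all later bounds for general classes either keep the leading factor $d$ or assume more about the noise.

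We settle both problems. The difficulty is that the noise may be concentrated on exactly the rounds where a candidate function differs from the truth. Least-squares confidence sets must allow for this, which makes them wide. We instead keep a distribution over $\mathcal F$ and update it with a step size inversely proportional to the spread of its predictions. The noise then enters the analysis only through an average over this distribution, and the step size controls that average wherever the noise is placed. Appendix A discusses the sources of our techniques.

## 2 Preliminaries

There is a context space $\mathcal X$, an action set $\mathcal A$ of size $A$, a horizon $T\ge3$, and a known class $\mathcal F\subset[0,1]^{\mathcal X\times\mathcal A}$. The class is finite except in Section 6.

In round $t$, an adversary who sees the past picks a context $x_t$. For every action $a$, it also picks a reward distribution on $[0,1]$ with mean $f^\star(x_t,a)$ and some variance $\sigma_t^2(a)$. The learner sees only $x_t$, plays $a_t$, and receives a draw $r_t$ from the distribution of $a_t$. The regret is
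$$R_T=\sum_{t=1}^T\Big(\max_a f^\star(x_t,a)-f^\star(x_t,a_t)\Big).$$
We use three measures of total variance:
$$\Lambda_\circ=\sum_t\sigma_t^2(a_t),\qquad \Lambda_\infty=\sum_t\max_a\sigma_t^2(a),\qquad \Lambda_\Sigma=\sum_t\sum_a\sigma_t^2(a).$$
They satisfy $\Lambda_\circ\le\Lambda_\infty$ and $\Lambda_\Sigma\le A\Lambda_\infty$.

A *weak adversary* with budget $\Lambda$ commits to a bound on each round's variance before the action is drawn, so $\Lambda_\infty\le\Lambda$. A *strong adversary* lets the variance depend on the action and is charged only for the action played, so $\Lambda_\circ\le\Lambda$.

**Assumption 2.1 (Realizability).** Some $f^\dagger\in\mathcal F$ satisfies $\|f^\dagger-f^\star\|_\infty\le1/T$.

The slack $1/T$ is needed only in Section 6. All our lower bounds have $f^\star\in\mathcal F$.

**Definition 2.1 (Eluder dimension; Russo and Van Roy, 2013).** A sequence $(z_i,f_i,f_i')_{i\le m}$ in $(\mathcal X\times\mathcal A)\times\mathcal F^2$ is an *eluder sequence at scale* $\alpha_0$ if, for every $i$,
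$$\sum_{j<i}(f_i(z_j)-f_i'(z_j))^2\le\alpha_0^2\quad\text{and}\quad|f_i(z_i)-f_i'(z_i)|>\alpha_0 .$$
The dimension $d_{\rm elu}(\mathcal F;\alpha)$ is the greatest length of such a sequence at any scale $\alpha_0\ge\alpha$.

In upper bounds, $d=\max\{1,d_{\rm elu}(\mathcal F;1/T)\}$ and $L=\log(4|\mathcal F|/\delta)$, where $\delta\in(0,1)$ is the failure probability. In lower bounds, $d$ and $L$ are free parameters. The symbol $\lesssim$ hides universal constants, and $\tilde O$ hides powers of $\log(T/\delta)$.

## 3 Results Overview

**Table 1.** Bounds with hidden variances, omitting factors logarithmic in $T$ and $d$. The lower bounds hold in the parameter ranges of the corresponding theorems.

| | Jia et al. (2024) | This paper |
|---|---|---|
| Weak, upper | $d\sqrt{\Lambda L}+dL$ | $\sqrt{\min\{A,d\}\Lambda L}+dL$ (Theorem 4.2) |
| Weak, lower | $\sqrt{\min\{A,d\}\Lambda}+d$ | $\sqrt{\min\{A,d\}\Lambda L}$ and $(dL^2\Lambda)^{1/3}$ (Theorem 4.1) |
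| Strong, upper | $d\sqrt{\Lambda L}+dL$ | $\sqrt{d\Lambda L}+dL$ (Corollary 5.1) |
| Strong, lower | $\sqrt{d\Lambda}+d$ | $\sqrt{d\Lambda L}$ (Theorem 5.1) |

### 3.1 One Guarantee for Both Adversaries (Sections 4 and 5)

Both upper bounds are cases of
$$R_T=\tilde O\Big(\sqrt{L\min\{\Lambda_\Sigma,\ d\Lambda_\circ\}}+dL\Big).$$
The algorithm receives only $\mathcal F$, $T$ and $\delta$. It does not need the value of $d$, the variance budget, or the type of adversary.

### 3.2 Comparison with Concurrent and Later Work

Pacchiano (2025) obtains $\tilde O(\sqrt{d\Lambda L}+dL)$ when the unknown variance is the same in every round, and suggests that this should be the rate for changing variances too. Our result confirms that rate.

Ye et al. (2025) allow heavy tails and use a weighted eluder dimension. They obtain $\tilde O(\sqrt{d\Lambda L}+dL)$ with known variances and $\tilde O(d\sqrt{\Lambda L}+dL^{3/4})$ with unknown ones. Up to logarithms, the latter can be smaller than our bound only when $\Lambda\le L$.

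Li and Gu (2025) obtain a bound of the form $\tilde O(\sqrt{d\Lambda L}+d)$, with a decoupling coefficient in the role of $d$. They assume that a sub-Gaussian parameter is announced before each round. Corollary 4.1 shows that, with hidden variances, such a small additive term cannot accompany the leading term $\sqrt{A\Lambda L}$.

He and Gu (2026) prove lower bounds of order $d\sqrt\Lambda$, up to logarithms, for linear bandits, where $L\approx d$. Our lower bounds cover $2\log d\le L\le d$ and every $A\ge2$.

## 4 Weak Adversary Case without Variance Revealing

### 4.1 Lower Bound

Fix a sufficiently large universal constant $C$. Call $\mathcal F$ a *$(d,L)$-class* if $d_{\rm elu}(\mathcal F;0)\le Cd$ and $\log|\mathcal F|\le L$. An adversary *forces* regret $R$ if every algorithm has expected regret at least $R$ for some $f^\star\in\mathcal F$.

**Theorem 4.1.** Let $A\ge2$ and $d\ge C$ be integers, and let $2\log d\le L\le d$. In each case below, there are a $(d,L)$-class and a weak adversary with budget $\Lambda$ that force the stated regret.

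(a) If $C\min\{A,d\}L\le\Lambda\le T$, the regret is $\Omega\big(\sqrt{\min\{A,d\}\Lambda L/\log d}\big)$.

(b) If $A=2$ and $\sqrt d\,L\le\Lambda\le d^2L\le T$, the regret is $\Omega\big((dL^2\Lambda)^{1/3}/\log^2d\big)$.

**Proof sketch.** The hard instance of Jia et al. hides one good context-action pair among many bad ones. We run about $L/\log d$ independent copies of it. This multiplies the regret, but also the eluder dimension. We therefore perturb each function by a small random pattern, its *fingerprint*. Fingerprints destroy all long eluder sequences, yet they are too faint to identify $f^\star$ before the regret has been paid. Appendix C gives the full proof.

Part (b) shows that the product $dL$ is a real cost.

**Corollary 4.1.** Fix $c\ge0$. Suppose every $(d,L)$-class admits an algorithm with expected regret at most $(\sqrt{A\Lambda L}+\psi(d,L))\log^cT$ against weak adversaries, for all $T$ and $\Lambda$. Then $\psi(d,L)=\Omega(dL/\log^{3c+8}d)$ for large $d$ and $2\log d\le L\le d$, with constants depending on $c$.

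**Proof.** Apply Theorem 4.1(b) with $T=d^3$ and $\Lambda=d^2L/\log^{6c+18}d$. The forced regret is $\Omega(dL/\log^{2c+8}d)$, whereas $\sqrt{2\Lambda L}\log^cT=O(dL/\log^{2c+9}d)$. ∎

### 4.2 Upper Bound

Write $z_t=(x_t,a_t)$. When $m_t,v_t,w_t,s_t,\bar p_t$ or $\eta_t$ appears without an argument, it is evaluated at $a_t$.

---

**Algorithm 1: NormCB (contextual bandits with normalized steps)**

Set $\beta=34L\log T$, $\mathcal F_1=\mathcal F$, $K_1=1$ and $S_1=0$. Let $q_1$ be uniform on $\mathcal F$. For $t=1,\dots,T$:

1. Receive $x_t$. For each $a$, let $m_t(a)$ and $v_t(a)$ be the mean and variance of $f(x_t,a)$ under $f\sim q_t$, and set
$$w_t(a)=\max_{f,f'\in\mathcal F_t}|f(x_t,a)-f'(x_t,a)|,\qquad s_t(a)=\sqrt{v_t(a)+2w_t(a)^2/K_t}.$$

2. Draw $a_t\sim p_t$ and receive $r_t$, where
$$p_t\in\arg\max_{p\in\Delta(\mathcal A)}\sum_a\Big(p(a)m_t(a)+2s_t(a)\sqrt{p(a)+1/K_t}\Big).$$

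3. Set
$$\bar p_t(a)=p_t(a)+\frac1{K_t},\qquad\gamma_t=\sqrt{64K_t^2+\frac{S_t}L},\qquad\eta_t(a)=\frac1{\gamma_t\,s_t(a)\sqrt{\bar p_t(a)}},$$
with $\eta_t(a)=0$ if $s_t(a)=0$.

4. Let $\ell_t(f)=\eta_t\big[(f(z_t)-r_t)^2-(m_t-r_t)^2\big]$, and update
$$\mathcal F_{t+1}=\Big\{f\in\mathcal F_t:\sum_{i\le t}\eta_i(f(z_i)-m_i)^2\le\beta\Big\},\qquad q_{t+1}(f)\propto\frac{q_t(f)}{1+\ell_t(f)}\ \text{ on }\mathcal F_{t+1},$$
$$K_{t+1}=K_t+\eta_tw_t^2/\beta,\qquad S_{t+1}=S_t+(r_t-m_t)^2/\bar p_t .$$
If $\mathcal F_{t+1}$ is empty, stop and play arbitrarily from then on.

---

**1. Measuring disagreement.** The quantity $s_t(a)^2$ adds a small multiple of the worst-case disagreement to the average disagreement. A potential argument pays for the average part, and the eluder dimension pays for the worst-case part. The counter $K_t$ is an empirical substitute for $d$ and never exceeds $34d\log T$.

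**2. Choosing the action.** Every action in the support of $p_t$ maximizes $m_t(a)+s_t(a)/\sqrt{\bar p_t(a)}$. If $p_t(a)<1/K_t$, the bonus is at least $w_t(a)$, so this index is optimistic. Otherwise $a$ is played often enough that errors on it can be charged to the estimation error.

**3. Normalizing the step.** In round $t$, noise raises the potential by $O(\eta_t^2v_t(r_t-m_t)^2)$. Our step size makes this $O((r_t-m_t)^2/(\gamma_t^2\bar p_t))$. The factor $1/\bar p_t$ is at most $K_t$, and its expectation is at most $A$. These two facts give the strong and weak adversary bounds, respectively.

**4. Updating the weights.** Dividing by $1+\ell_t(f)$ makes the reciprocal of the unnormalized weight of $f^\star$ a supermartingale. This uses only the mean of the reward, so the confidence radius $\beta$ contains no variance term.

**Theorem 4.2 (Main theorem).** Under Assumption 2.1, against any adversary, Algorithm 1 satisfies with probability at least $1-\delta$
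$$R_T\lesssim\Big(\sqrt{L\min\{\Lambda_\Sigma,\ d\Lambda_\circ\}}+dL\Big)\log^4T .$$
In particular, $R_T=\tilde O(\sqrt{\min\{A,d\}\Lambda L}+dL)$ against a weak adversary with budget $\Lambda$.

The proof is in Appendix D.

## 5 Strong Adversary Case

**Regret lower bound.** The construction of Section 4.1 also gives the following bound, proved in Appendix C.

**Theorem 5.1.** Let $A,d,L$ be as in Theorem 4.1, and let $dL\le\Lambda\le T/\lceil d/(A-1)\rceil$. There are a $(d,L)$-class and a strong adversary with budget $\Lambda$ that force regret $\Omega(\sqrt{d\Lambda L/\log d})$.

**Regret upper bound.** The second entry of the minimum in Theorem 4.2 gives the matching bound.

**Corollary 5.1.** Against a strong adversary with budget $\Lambda$, Algorithm 1 has regret $\tilde O(\sqrt{d\Lambda L}+dL)$ with probability at least $1-\delta$.

Thus $\sqrt{d\Lambda L}$ is the minimax rate, up to logarithms, throughout the range of Theorem 5.1. This holds even with two actions. The range begins where $\sqrt{d\Lambda L}$ overtakes $dL$, and ends where it reaches the order of the variance-independent rate $\sqrt{\min\{A,d\}TL}$.

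## 6 Learning with an Infinite Class or a Model Class

The next result explains why the lower bounds stop at $L=d$. Its proof is in Appendix E.

**Corollary 6.1.** Let $\mathcal F$ be any class with $d<\infty$, and let $f^\star\in\mathcal F$. Algorithm 1, run on a suitable finite subclass, satisfies Theorem 4.2 with $L$ replaced by $d\log\lceil T\sqrt d\rceil+\log(4/\delta)$. In particular, $R_T=\tilde O(d\sqrt{\Lambda_\circ}+d^2)$.

For linear classes, this recovers the leading term $d\sqrt\Lambda$ of Zhao et al. (2023), though not their additive term. The general bound of Jia et al. gives the leading term $d^{3/2}\sqrt\Lambda$ in that case.

Now suppose the learner has a realizable class $\mathcal M$ of reward distributions on $[0,1]$. Applying Theorem 4.2 to its mean functions gives regret
$$\tilde O\Big(\sqrt{\min\{A\Lambda_\infty,\ d\Lambda_\circ\}\log|\mathcal M|}+d\log|\mathcal M|\Big).$$
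This combines the form of the Gaussian-noise bound of Jia et al. with that of Wang et al. (2024). Here $d$ is the eluder dimension of the means, whereas those results use distributional versions of the dimension.

## 7 Open Questions

**Small total variance.** Corollary 4.1 rules out a uniformly smaller additive term for the weak adversary. It does not say that regret $dL$ is forced at every $\Lambda$. We have not determined the exact minimax rate in the range where $dL$ dominates our bounds.

**Oracle efficiency.** Algorithm 1 keeps a weight for each function. We do not know whether a standard regression oracle suffices for the same guarantee.

# Appendices

## A Related Work

**Algorithmic ingredients.** The closest algorithm is VarCB of Jia et al., which combines a shrinking confidence set, randomized exploration, and the Prod update of Cesa-Bianchi et al. (2007). Several other parts of Algorithm 1 have known antecedents:

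- Centering confidence sets at online predictions goes back to Abbasi-Yadkori et al. (2012). Jia et al. do the same for model classes.
- Our reciprocal weights are betting wealth processes, as in Waudby-Smith and Ramdas (2024).
- The square-root regularizer is a weighted form of the one underlying Audibert and Bubeck (2009). The shift by $1/K_t$ resembles implicit exploration (Neu, 2015).
- The tuning of $\gamma_t$ follows Auer et al. (2002).
- Zhao et al. (2023) and their successors weight samples by inverse worst-case uncertainty.

The main new ingredient is normalization by the mixed quantity $s_t(a)\sqrt{\bar p_t(a)}$, together with the action rule that matches it.

**Lower bounds and covers.** The single-copy hard instance is due to Jia et al., who build on Wei et al. (2020). Taking products to obtain a factor $\log|\mathcal F|$ is standard (Agarwal et al., 2012). We add the fingerprints, which keep the eluder dimension of the product small. The cover in Appendix E is a real-valued analogue of the relation between cardinality and eluder dimension in Hanneke (2024).

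## B Technical Tools

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta'$ with probability at most $\delta'$. We also use two other standard facts.

**Lemma B.1.** Let $(\mathcal G_t)$ be a filtration, let $X_t\in[0,B]$ be $\mathcal G_{t+1}$-measurable, and let $\bar X_t=\mathbb E[X_t\mid\mathcal G_t]$. Each of the following holds with probability at least $1-\delta'$:
$$\sum_{t\le T}X_t\le2\sum_{t\le T}\bar X_t+B\log\frac1{\delta'},\qquad\sum_{t\le T}\bar X_t\le2\sum_{t\le T}X_t+2B\log\frac1{\delta'}.$$

**Proof.** On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp(\sum_t(X_t-2\bar X_t)/B)$ and $\exp(\sum_t(\bar X_t/2-X_t)/B)$ have expectation at most $1$. Apply Markov's inequality. ∎

**Lemma B.2.** The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}$, and also $\mathrm{kl}(x,y)\le x\log(x/y)$ when $x\ge y$. For any laws $P,Q$ and any event $E$,
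$$P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\log2.$$

**Proof.** The first bound is $\mathrm{KL}\le\chi^2$. The second drops a nonpositive term. The third follows from data processing, because binary entropy is at most $\log2$. ∎

## C Omitted Proofs in Sections 4.1 and 5

**Lemma C.1 (Fingerprints).** Let $\mathcal Z$ and $\Theta$ be finite sets, let $0<\tau\le\varepsilon/2$, and let $G_\theta:\mathcal Z\to\{0,2\varepsilon\}$ for $\theta\in\Theta$. There are maps $\zeta_\theta:\mathcal Z\to\{0,1\}$ such that
$$d_{\rm elu}\big(\{G_\theta+\tau\zeta_\theta\}_{\theta\in\Theta};0\big)\lesssim\varepsilon^2/\tau^2+\log|\Theta|+\log^2|\mathcal Z| .$$

**Proof.** Let $m$ be the least integer greater than $\max\{36\varepsilon^2/\tau^2,\ 32\log|\Theta|,\ 256\log^2|\mathcal Z|\}$, and let $j=\lceil\sqrt m\rceil$. Draw all values $\zeta_\theta(z)$ as independent fair bits.

Suppose there is an eluder sequence of length $2m$, with points $z_i$ and index pairs $\{\theta_i,\theta_i'\}$. Its scale satisfies $\alpha_0<3\varepsilon$. Its points are distinct, and so are its pairs, since a repetition would put a term larger than $\alpha_0^2$ into one of the sums in Definition 2.1.

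Wherever the fingerprints of two functions differ, the functions differ by at least $\tau$. So for each of the last $m$ pairs, the fingerprints differ on at most $9\varepsilon^2/\tau^2\le m/4$ of the first $m$ points.

View these $m$ pairs as the edges of a simple graph on $\Theta$. A graph whose spanning forest has $i$ edges has at most $i^2$ edges in total, so our graph contains a forest with $j$ edges. We have thus found $m$ distinct points and a $j$-edge forest for which at most $jm/4$ of the $jm$ bits $\zeta_\theta(z)\oplus\zeta_{\theta'}(z)$ equal one.

For fixed points and a fixed forest, these bits are independent and fair, because a forest has no cycles. By Hoeffding's inequality and a union bound, such a configuration exists with probability at most
$$|\mathcal Z|^m\,|\Theta|^{2j}\,e^{-jm/8}<1 .$$
Here we used $m\log|\mathcal Z|<jm/16$ and $2j\log|\Theta|<jm/16$. Hence some choice of fingerprints gives eluder dimension below $2m$. ∎

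**Lemma C.2.** Let $n\ge200$ and $k,u\ge1$ be integers. Let $N=\lceil n/(A-1)\rceil$ and $T\ge Nnku$. Suppose $\mu,\varepsilon,\tau>0$ satisfy
$$\tau\le\frac\varepsilon2,\qquad\mu+3\varepsilon\le\frac12,\qquad nu\tau^2\le\mu,\qquad u\cdot\mathrm{kl}(\mu+3\varepsilon,\mu)\le\frac14.\tag{1}$$
Then there is a class with $|\mathcal F|\le n^{2k}$ and $d_{\rm elu}(\mathcal F;0)\lesssim\varepsilon^2/\tau^2+k\log n+\log^2(kn)$ on which an adversary forces regret $\Omega(\varepsilon nku)$. On every run, this adversary satisfies
$$\Lambda_\circ\le nku,\qquad\Lambda_\infty\le nku\big(N(\mu+\tau)+\varepsilon\big).$$

**Proof.** *The class.* There are $2k$ blocks, each with $N$ contexts. In each block, designate $n$ context-action pairs as *cells*, with at most $A-1$ cells per context. All other pairs are *safe*. Add one dummy context in which every action is safe.

A parameter $\theta\in[n]^{2k}$ selects one cell in each block, called a *needle*. Define $f_\theta=\mu+\varepsilon$ on safe pairs, and
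$$f_\theta(z)=\mu+2\varepsilon\,\mathbb 1\{z\text{ is a needle}\}+\tau\zeta_\theta(z)$$
on cells, with $\zeta_\theta$ from Lemma C.1. All functions agree on safe pairs, so these never occur in an eluder sequence. The dimension bound follows.

*The adversary.* Let $h=u\lfloor n/100\rfloor\ge2u$ and $M=3kh$. Show each block context $h$ times, in a fixed order. This takes $2kNh\le T$ rounds. Show the dummy context in the remaining rounds.

The first $M$ pulls of cells have Bernoulli rewards, and all other rewards equal their means. Then $\Lambda_\circ\le M$. A Bernoulli variance is at most its mean, so $\Lambda_\infty\le2kNh(\mu+\tau)+4kh\varepsilon$. Both variance claims follow from $h\le nu/100$.

*Small regret requires finding needles.* Let $E$ be the event that, within the first $M$ cell pulls, at least $k$ needles are each pulled at least $u$ times. We claim that $R_T<\varepsilon kh/2$ implies $E$.

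Pulling a cell that is not a needle costs at least $\varepsilon/2$, so there are fewer than $kh$ such pulls. There are at most $2kh$ needle pulls, so the total number of cell pulls is below $M$. A needle pulled fewer than $u\le h/2$ times causes regret at least $\varepsilon h/2$ in its context. There are therefore fewer than $k$ such needles, which proves the claim.

*A reference experiment.* Draw $\theta$ uniformly. Let $P$ be the joint law of $\theta$ and the interaction, stopped after the $M$-th cell pull if there is one. Define $Q$ in the same way, but with the following cell rewards: a needle pays $\mathrm{Ber}(\mu+2\varepsilon)$ once it has already been pulled $u$ times, and every other cell pull pays $\mathrm{Ber}(\mu)$.

Apply the chain rule for KL divergence. Each of the first $u$ pulls of a needle contributes at most $\mathrm{kl}(\mu+3\varepsilon,\mu)$. Any other cell pull contributes at most $2\tau^2/\mu$, by Lemma B.2. Using (1),
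$$\mathrm{KL}(P\|Q)\le2ku\cdot\mathrm{kl}(\mu+3\varepsilon,\mu)+2M\tau^2/\mu\le0.5k+0.06k\le k .$$

*Bounding $Q(E)$.* Fix the learner's random seed. For each cell, also fix a sequence of $\mathrm{Ber}(\mu)$ draws and a sequence of $\mathrm{Ber}(\mu+2\varepsilon)$ draws. All of these are independent of $\theta$.

Call the $u$-th pull of a cell a *probe*, and call it positive if the cell is a needle. There are at most $M/u$ probes. Under $Q$, the interaction up to any probe is determined by the outcomes of the earlier probes. So specifying the positions of the first $k$ positive probes determines $k$ distinct cells, all of which must be needles. This has probability at most $n^{-k}$. Therefore
$$Q(E)\le\binom{M/u}{k}n^{-k}\le\Big(\frac{3e}{100}\Big)^k\le e^{-2k}.$$

Lemma B.2 now gives $P(E)\le(k+\log2)/(2k)\le0.85$. Averaged over $\theta$, the expected regret is at least $0.15\cdot\varepsilon kh/2=\Omega(\varepsilon nku)$. ∎

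**Proof of Theorems 4.1 and 5.1.** In every case we apply Lemma C.2 with $k=\lfloor L/(2\log d)\rfloor\ge1$, $\tau=\varepsilon/\sqrt d$, and some $n\le d$. The resulting class is then a $(d,L)$-class.

For the first two cases, take $\mu=1/4$ and $\varepsilon=1/(16\sqrt u)$. Condition (1) holds, since $nu\tau^2\le1/256$ and $u\cdot\mathrm{kl}(\mu+3\varepsilon,\mu)\le48u\varepsilon^2<1/4$. The forced regret is $\Omega(nk\sqrt u)$.

*Theorem 4.1(a).* Take $n=\max\{200,\min\{A,d\}\}$, so that $N\le200$, and take $u=\lfloor\Lambda/(200nk)\rfloor\ge1$. Then $\Lambda_\infty\le Nnku\le\Lambda\le T$, and the regret is $\Omega(\sqrt{nk\Lambda})$.

*Theorem 5.1.* Take $n=d$ and $u=\lfloor\Lambda/(dk)\rfloor\ge1$. Then $\Lambda_\circ\le\Lambda$ and $Nnku\le N\Lambda\le T$, and the regret is $\Omega(\sqrt{dk\Lambda})$.

*Theorem 4.1(b).* Let $\rho=(d^2L/\Lambda)^{1/3}\in[1,\sqrt d]$. Take
$$n=\lfloor d/\rho\rfloor\ge200,\qquad u=1,\qquad\varepsilon=\frac1{16\log(4\rho)},\qquad\mu=\frac\varepsilon\rho\ge\tau .$$
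Condition (1) holds, since $n\tau^2\le\varepsilon^2/\rho\le\mu$ and $\mathrm{kl}(\mu+3\varepsilon,\mu)\le4\varepsilon\log(4\rho)=1/4$. Here $N=n$, so $Nnku\le d^2L\le T$. Using $\rho^2\le d$,
$$\Lambda_\infty\le\varepsilon k\Big(\frac{2d^2}{\rho^3}+\frac d\rho\Big)\le\frac{3\varepsilon kd^2}{\rho^3}\le\Lambda .$$
The regret is $\Omega(\varepsilon nk)=\Omega(dL/(\rho\log^2d))$, and $dL/\rho=(dL^2\Lambda)^{1/3}$. ∎

## D Omitted Proofs in Section 4.2

Sums range over the rounds executed before the algorithm stops, and later terms are taken to be zero. Define
$$y_t=r_t-m_t,\qquad g_t(a)=f^\dagger(x_t,a)-m_t(a),\qquad b_t(a)=\frac{s_t(a)}{\sqrt{\bar p_t(a)}},$$
and write $g_t=g_t(a_t)$ and $b_t=b_t(a_t)$.

Every $f\in\mathcal F_t$ satisfies $|f(x_t,a)-m_t(a)|\le w_t(a)\le1$. Since $s_t(a)\sqrt{\bar p_t(a)}\ge w_t(a)/K_t$ and $\gamma_t\ge8K_t$, we have
$$\eta_t(a)w_t(a)\le1/8 .\tag{2}$$
Hence $|\ell_t(f)|\le2\eta_tw_t\le1/4$ on $\mathcal F_t$, and the update is well defined. Also $0\le K_{t+1}-K_t\le1/8$, so $K_t\le t$ and $K_{T+1}\le T$. The sequence $\gamma_t$ is nondecreasing.

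### D.1 Analysis of the Estimator

**Lemma D.1.** On every run, $K_t\le\bar K:=34d\log T$ for all $t$.

**Proof.** Fix a run, and let $f_t,f_t'\in\mathcal F_t$ attain the width $w_t$. By the definition of $\mathcal F_t$,
$$\sum_{i<t}\eta_i(f_t(z_i)-f_t'(z_i))^2\le4\beta.\tag{3}$$

Fix $\alpha\in[1/T,1]$. Select each round with $w_t>\alpha$ independently, with probability $\pi_t=\alpha^2\eta_t/(8\beta)$. This is at most $1$ by (2). Keep a selected round $t$ if
$$\sum_{i<t,\ i\text{ selected}}(f_t(z_i)-f_t'(z_i))^2\le\alpha^2 .$$
The sum does not depend on whether $t$ is selected, and its expectation is at most $\alpha^2/2$ by (3). So $t$ is kept with probability at least $\pi_t/2$.

The kept rounds form an eluder sequence at scale $\alpha$, so there are at most $d$ of them. Taking expectations gives $\sum_{t:w_t>\alpha}\eta_t\le16\beta d/\alpha^2$. Consequently,
$$\sum_t\eta_tw_t^2=\sum_t\eta_t\min\{w_t,1/T\}^2+\int_{1/T}^12\alpha\sum_{t:w_t>\alpha}\eta_t\,\mathrm d\alpha\le\frac18+32\beta d\log T,$$
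where (2) bounds the first sum. The claim follows from the update rule for $K_t$. ∎

**Lemma D.2.** On every run, $\sum_t\eta_t^2v_ty_t^2\le2L\log T$.

**Proof.** We have $v_t\le s_t^2$ and $S_{t+1}-S_t=y_t^2/\bar p_t\le K_t$. Therefore
$$\eta_t^2v_ty_t^2\le\frac{y_t^2}{\gamma_t^2\bar p_t}=L\,\frac{S_{t+1}-S_t}{64LK_t^2+S_t}\le L\,\frac{S_{t+1}-S_t}{1+S_{t+1}}\le L\log\frac{1+S_{t+1}}{1+S_t}.$$
Sum over $t$ and use $1+S_{T+1}\le1+\sum_{t\le T}t\le T^2$. ∎

**Lemma D.3.** With probability at least $1-\delta/4$, we have $f^\dagger\in\mathcal F_t$ for all $t\le T+1$, and
$$\sum_t\eta_tg_t^2+\frac12\sum_t\eta_tv_t\le\beta.\tag{4}$$

**Proof.** *The normalizer.* Let $Z_t=\sum_{f\in\mathcal F_t}q_t(f)/(1+\ell_t(f))$. With $\xi=f(z_t)-m_t$, we have $\ell_t(f)=\eta_t\xi(\xi-2y_t)$. Under $q_t$, the variable $\xi$ has mean zero and variance $v_t$. Thus
$$\mathbb E_{q_t}[\ell_t]=\eta_tv_t,\qquad\mathbb E_{q_t}[\ell_t^2]\le\eta_t^2v_t(2w_t^2+8y_t^2).$$
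We have $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, and $4\eta_tw_t^2\le1/2$ by (2). Therefore
$$\log Z_t\le Z_t-1\le-\tfrac12\eta_tv_t+16\eta_t^2v_ty_t^2.\tag{5}$$

*The weight of $f^\dagger$.* Suppose $f^\dagger\in\mathcal F_t$. Discarding functions only increases the normalized weights of those that remain, so
$$1\ge\frac{q_t(f^\dagger)}{Z_t(1+\ell_t(f^\dagger))}\ge\frac1{|\mathcal F|}\prod_{i\le t}\frac1{Z_i(1+\ell_i(f^\dagger))}.\tag{6}$$

*The supermartingale.* Condition on everything up to and including $a_t$. Then $\mathbb E[y_t]=g_t+e_t$, where $e_t=f^\star(z_t)-f^\dagger(z_t)$ satisfies $|e_t|\le1/T$. If $f^\dagger\in\mathcal F_t$, then by (2),
$$\mathbb E[1+\ell_t(f^\dagger)]=1-\eta_tg_t^2-2\eta_tg_te_t\le\exp\Big(-\eta_tg_t^2+\frac1{4T}\Big).$$
So the product $\prod_{i\le t}(1+\ell_i(f^\dagger))\exp(\eta_ig_i^2-\frac1{4T})$, frozen once $f^\dagger$ is discarded, is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta/4$, every $t$ with $f^\dagger\in\mathcal F_t$ satisfies
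$$\sum_{i\le t}\log(1+\ell_i(f^\dagger))\le-\sum_{i\le t}\eta_ig_i^2+\frac14+\log\frac4\delta.\tag{7}$$

On this event, take logarithms in (6) and substitute (5), (7) and Lemma D.2. Whenever $f^\dagger\in\mathcal F_t$, we get
$$\sum_{i\le t}\eta_ig_i^2+\frac12\sum_{i\le t}\eta_iv_i\le L+\frac14+32L\log T\le\beta .$$
In particular $f^\dagger\in\mathcal F_{t+1}$, and induction on $t$ completes the proof. ∎

### D.2 Proof of Theorem 4.2

**Lemma D.4.** If $f^\dagger\in\mathcal F_t$, then
$$\max_af^\dagger(x_t,a)-f^\dagger(x_t,a_t)\le2b_t+\gamma_t\sum_ap_t(a)\eta_t(a)g_t(a)^2 .$$

**Proof.** We first show that every action satisfies
$$|g_t(a)|\le b_t(a)+\tfrac12\gamma_tp_t(a)\eta_t(a)g_t(a)^2.\tag{8}$$

- If $s_t(a)=0$, then $g_t(a)=0$.
- If $p_t(a)<1/K_t$, then $b_t(a)^2\ge\frac{2w_t(a)^2/K_t}{2/K_t}\ge g_t(a)^2$.
- Otherwise, $1/b_t(a)=\gamma_t\eta_t(a)\bar p_t(a)\le2\gamma_t\eta_t(a)p_t(a)$, and (8) follows from $|g|\le b+g^2/(4b)$.

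The objective in Step 2 has partial derivatives $m_t(a)+b_t(a)$. At a maximizer over the simplex, every action in the support has the largest partial derivative. Since $p_t(a_t)>0$, every action $a$ satisfies
$$f^\dagger(x_t,a)-f^\dagger(x_t,a_t)=m_t(a)-m_t+g_t(a)-g_t\le b_t-b_t(a)+|g_t(a)|+|g_t| .$$
Apply (8) to $a$ and to $a_t$. ∎

**Proof of Theorem 4.2.** Let $V=\sum_t\sigma_t^2(a_t)/\bar p_t$. By Lemma D.1, $1/\bar p_t\le\bar K$. We apply Lemma B.1 three times, each with $\delta'=\delta/4$:

- to $\eta_tg_t^2\,\mathbb 1\{f^\dagger\in\mathcal F_t\}\in[0,1]$, conditioning just before $a_t$ is drawn;
- to $\sigma_t^2(a_t)/\bar p_t\in[0,\bar K]$, with the same conditioning;
- to $y_t^2/\bar p_t\in[0,\bar K]$, conditioning just after $a_t$ is drawn, so that $\mathbb E[y_t^2]\le\sigma_t^2(a_t)+2g_t^2+2/T^2$.

With probability at least $1-\delta$, the conclusion of Lemma D.3 holds together with
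$$\sum_t\sum_ap_t(a)\eta_t(a)g_t(a)^2\le2\beta+2L,\tag{9}$$
$$V\le\min\{\bar K\Lambda_\circ,\ 2\Lambda_\Sigma+\bar KL\},\tag{10}$$
$$S_{T+1}\le2V+4\sum_t\frac{g_t^2}{\bar p_t}+\frac{4\bar K}T+\bar KL.\tag{11}$$
The first entry of the minimum in (10) holds on every run. We work on this event.

*Regret in terms of $\gamma_T$.* By the definition of $\eta_t$,
$$b_t=\gamma_t\eta_ts_t^2=\gamma_t\big(\eta_tv_t+2\eta_tw_t^2/K_t\big).$$
Since $x\le2\log(1+x)$ on $[0,1]$,
$$\sum_t\frac{\eta_tw_t^2}{K_t}=\beta\sum_t\frac{K_{t+1}-K_t}{K_t}\le2\beta\log K_{T+1}\le2\beta\log T .$$
Replacing $f^\star$ by $f^\dagger$ changes the regret by at most $2$. Lemma D.4, (4) and (9) therefore give
$$R_T\le2+\gamma_T\big(4\beta+8\beta\log T+2\beta+2L\big)\lesssim\gamma_TL\log^2T.\tag{12}$$

*Bounding $\gamma_T$.* We have $g_t^2/\bar p_t=\gamma_tb_t\,\eta_tg_t^2$, where both sides vanish if $s_t=0$. Also $b_t^2\le K_tv_t+2w_t^2\le3\bar K$. By (4),
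$$\sum_tg_t^2/\bar p_t\le\sqrt{3\bar K}\,\beta\,\gamma_T .$$
Substituting this and (11) into the definition of $\gamma_T$ yields
$$\gamma_T^2\lesssim\bar K^2+V/L+\gamma_T\sqrt{\bar K}\log T .$$
Solving the quadratic inequality and applying (10),
$$\gamma_T\lesssim\sqrt{V/L}+d\log^{3/2}T\lesssim\sqrt{\frac{\min\{\Lambda_\Sigma,\ d\Lambda_\circ\}\log T}{L}}+d\log^{3/2}T .$$
Combining this with (12) proves the main bound. The weak adversary statement follows from $\min\{\Lambda_\Sigma,d\Lambda_\circ\}\le\min\{A,d\}\Lambda_\infty$. ∎

## E Omitted Proofs in Section 6

**Proof of Corollary 6.1.** Partition $[0,1]$ into $J=\lceil T\sqrt d\rceil$ intervals of equal length. Build a tree of subclasses with root $\mathcal F$. A node is a leaf if its diameter in supremum norm is at most $1/T$. Otherwise, choose two of its members $f,f'$ and a point $z$ with $|f(z)-f'(z)|>1/T$. Split the node into nonempty children according to the interval that contains each member's value at $z$.

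Suppose a path has $d+1$ internal nodes. The pair chosen at any of these nodes differs by at most $1/J$ at each earlier point of the path. Its squared differences at those points therefore sum to at most $d/J^2\le1/T^2$. This gives an eluder sequence of length $d+1$ at scale $1/T$, a contradiction.

So there are at most $J^d$ leaves. Choosing one function from each leaf gives a subclass that satisfies Assumption 2.1 and has eluder dimension at most $d$ at scale $1/T$. Apply Theorem 4.2 to it. For the last claim, we may assume $d\le T$, since $R_T\le T$ always holds. Then $\log J=O(\log T)$. ∎
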